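# A Square-Root Law for Learning Parameter Advisors by Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor runs a sequence aligner under several parameter choices, and uses an imperfect accuracy estimator to select one of the resulting alignments. DeBlasio and Kececioglu posed the problem of learning the best set of $k$ choices from a universe of $m$. Their algorithm searches all sets of size $\ell$ to obtain approximation ratio $\ell/k$, so a constant ratio costs time $m^{\Omega(k)}$. We show that the exponent drops to $O(\sqrt k)$ when the selection rule is learned along with the set. For $\sqrt{k\log(1/\varepsilon)}\le\ell\le k$, a randomized algorithm learns, in time $m^{O(\ell)}$, an advisor with at least $1-\varepsilon$ times the accuracy of the best $k$-set. No assumption is made on the quality of the estimator. The advisor makes $\ell\,(1/\varepsilon)^{O(k/\ell)}$ aligner runs, which may exceed $k$, but is $O(k)$ when $\varepsilon$ and $k/\ell$ are fixed.

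The algorithm sees the data only through approximate evaluations of advisors that it proposes, and we determine the power of all such learners. With $m^\ell$ evaluations of relative precision $\eta$, the best achievable ratio is
$$\Theta\Big(\min\Big\{1,\ \frac{\ell^2}{k},\ \frac{\ell\log(1/\eta)}{k}\Big\}\Big),$$
provided the error tolerance is zero, $m\ge k^9$, and $m^{-\ell}\le\eta\le 1/(4k)$.

**Index Terms**—Multiple sequence alignment, parameter advising, algorithm portfolios, approximation schemes, statistical queries.

## 1 Introduction

The gap penalties and substitution scores that suit one family of sequences can be poor for another. Parameter advising [1], [2] responds by aligning the input under a small set of parameter choices, and keeping the alignment that an accuracy estimator rates highest. The set is learned from benchmarks whose correct alignments are known.

Learning is difficult because the estimator makes mistakes. Suppose, for example, that choice $j$ gives an excellent alignment when the estimator ranks it above two particular rivals, and an overrated one otherwise. Adding $j$ to a set that lacks these rivals can lower its accuracy. DeBlasio and Kececioglu [1] handle such interactions by exhaustive search over sets of size $\ell$, followed by greedy augmentation. The resulting guarantee grows only linearly with the exponent of the running time.

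The example also suggests a remedy. The rule "use $j$ only when neither rival outranks it" is helpful, even if adding $j$ outright is not. We call such a condition a *gate*. We show that greedy augmentation with learned gates converges to the accuracy of the optimal $k$-set, and that the gates can be built from interactions among only about $\sqrt k$ choices.

### 1.1 Related work

The Advisor Set problem, and the Optimal Advisor problem in which the estimator is also chosen, were defined and shown NP-complete in [1]. Balcan, Sandholm, and Vitercik [3] bound the sample complexity of learning a portfolio together with a selector. Advisor Set is closely related to assortment optimization under ranking preferences, which Aouad et al. [4] show is hard to approximate. We know of no earlier algorithm that guarantees a constant fraction of the optimal advising accuracy, for arbitrary estimators, in time $m^{o(k)}$.

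The closest results concern agnostic learning of disjunctions. Polynomial regression solves that problem with a square-root exponent [5]. Gollakota, Karmalkar, and Klivans [6] prove a matching bound for correlational statistical queries at constant additive error. Diakonikolas, Kane, and Ren [7] learn arbitrary disjunctions faster by using more general queries. These results concern a binary prediction, with no limit on the variables it reads. An advisor must select among many outputs, and pays an aligner run for each value it reads.

Our algorithm borrows the Chebyshev approximation of OR [8], its small-error refinement [9], the grouping of variables to trade degree against weight [10], and the sampling of monomials [11]. Our lower bound borrows the pattern-matrix embedding [12], [6], locally indistinguishable mixtures of product distributions [13], their approximate indistinguishability on larger sets of coordinates [14], and the restriction to dense distributions [15].

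### 1.2 Our contributions

Theorem 1 gives an *approximation scheme* that holds for every benchmark distribution, estimator, and error tolerance. For fixed $\varepsilon$, and fixed $\delta>0$ with $k$ large, it compares with [1] as follows.

| | Learning time | Aligner runs | Ratio |
|---|---|---|---|
| Greedy [1], tolerance zero | $m^{O(\ell)}$ | $k$ | $\ell/k$ |
| Corollary 3, tolerance zero, $k\ge 2^{\Theta(\ell)}$ | $m^{O(\ell)}$ | $k$ | $\ell^2/(2k)$ |
| Theorem 1 | $m^{\delta k}$ | $O(k)$ | $1-\varepsilon$ |
| Theorem 1 | $m^{O(\sqrt k)}$ | $2^{O(\sqrt k)}$ | $1-\varepsilon$ |

The guarantee extends to unseen benchmarks (Corollary 1), and to Optimal Advisor at an additional cost exponential in the number of features (Corollary 2).

Theorems 2 and 3 give the *matching lower bound* stated in the abstract. It needs no complexity assumption, and covers every learner that works by approximately evaluating advisors, whatever their size or selection rule. It does not cover learners that inspect individual benchmarks, and its instances are abstract tables of accuracies and estimator values, as in the hardness proofs of [1].

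### 1.3 Plan of the paper

Section 2 describes plain and gated advisors, and Section 3 defines the learning problem. Section 4 gives the approximation scheme. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Advisors and Gates

### 2.1 Plain advisors

Let $U$ be a universe of $m\ge2$ parameter choices. A *benchmark*, drawn from an arbitrary distribution, assigns to each $j\in U$ an estimator value $e_j$ and a true accuracy $a_j\in[0,1]$. As in [1], the value $e_j$ does not depend on which other choices are run. A weighted training collection is the case of finite support.

An *advisor* $A$ runs a fixed set of choices, reads their estimator values, and outputs one of them by a possibly randomized rule. Its expected accuracy is $f(A)$.

Fix an error tolerance $\tau\ge0$. For a nonempty set $S\subseteq U$, let
$$\mathcal O(S)=\{j\in S:\ e_j\ge \max_{j'\in S}e_{j'}-\tau\}.$$
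The *plain advisor* on $S$ outputs a uniformly random member of $\mathcal O(S)$. Its accuracy $f(S)$ is the objective of [1]. We write
$$\mathrm{OPT}_k=\max_{1\le|S|\le k}f(S).$$

We implement the random selection by drawing a uniformly random *priority order* on $U$ for each input. Choice $j$ *outranks* $j'$ if $e_j>e_{j'}$, or if they tie and $j$ has higher priority. Let $\mathrm{top}(S)$ be the member of $S$ that outranks all the others, and let $\mathrm{pick}(S)$ be the highest-priority member of $\mathcal O(S)$. Then $f(S)=\mathbb E[a_{\mathrm{pick}(S)}]$.

### 2.2 Gated advisors

Fix a size $b\le k$. A *block* is a nonempty set of at most $b$ choices, and $\mathcal Q$ is the family of all blocks. A *candidate* is an ordered pair $C=(Q,Q')$ of blocks, possibly equal, whose union $S_C$ has at most $k$ members. Let $a_C$ be the accuracy of $\mathrm{pick}(S_C)$. On a given benchmark and priority order,

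- $C$ is *live* if $\mathrm{top}(S_C)\in Q$ and $\mathrm{pick}(S_C)\in Q'$, and
- choice $j$ *vetoes* $C$ if it outranks $\mathrm{top}(S_C)$, or if $e_j\ge e_{\mathrm{top}(S_C)}-\tau$ and $j$ has higher priority than $\mathrm{pick}(S_C)$.

Let $\lambda_C\in\{0,1\}$ indicate that $C$ is live. Define $y^C\in\{\pm1\}^{\mathcal Q}$ by setting the coordinate of a block to $-1$ exactly when some member of that block vetoes $C$.

A *gate* is a function $h:\{\pm1\}^{\mathcal Q}\to[0,1]$. Given an advisor $A$, the advisor $A[C,h]$ outputs $\mathrm{pick}(S_C)$ with probability $\lambda_C\,h(y^C)$, and otherwise follows $A$. Besides the runs of $A$, it runs $S_C$ and the blocks on which $h$ depends. All gates in an advisor share one priority order.

Let $a_A$ be the expected accuracy of $A$ given the benchmark and the order. The *gain* of a gate is
$$\Gamma_C(h)\;=\;f(A[C,h])-f(A)\;=\;\mathbb E\big[\lambda_C\,h(y^C)\,(a_C-a_A)\big].\tag{1}$$
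The last expression is linear in $h$, and defines $\Gamma_C$ for every real function on the cube. For a monomial $\chi$ in the coordinates of $y$,
$$\Gamma_C(\chi)=f\Big(A\Big[C,\tfrac{1+\chi}2\Big]\Big)-f\Big(A\Big[C,\tfrac{1-\chi}2\Big]\Big).\tag{2}$$

## 3 Learning Advisors by Evaluation

Exhaustive search, greedy augmentation, and local search all use benchmarks in the same way: they propose an advisor and measure its accuracy. We formalize this as a restricted form of statistical query [16].

**Definition 1 (Advisor Learning).** The learner is given $U$, $k$, and $\tau$. An *evaluation of precision $\eta$* takes any advisor $A$, and returns a number $v$ with
$$|v-f(A)|\le\eta\,\max\{f(A),\mathrm{OPT}_1\}.$$
The learner *achieves ratio $\alpha$* if, for every benchmark distribution and all valid answers, it outputs with probability at least $2/3$ an advisor $A$ with $f(A)\ge\alpha\,\mathrm{OPT}_k$.

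The output is compared with the best plain advisor, but need not itself be plain. Running times below omit factors polynomial in the bit length of the numbers supplied, and $\log$ is to base 2.

## 4 Approximation Scheme for Learning Advisors

We first show that any plain advisor is closely approximated by gates of low degree. We then place these gates in a convex family over which we can optimize.

**Lemma 1 (Few Candidates Have Few Vetoes).** Partition a nonempty set $P$ of at most $k$ choices into blocks, and consider the candidates formed from these blocks. Let $s_C$ be the number of these blocks that contain a choice vetoing $C$. On every benchmark and priority order:

(a) some live candidate has $s_C=0$ and $\mathrm{pick}(S_C)=\mathrm{pick}(P)$;

(b) for each integer $s\ge0$, at most $(s+1)^2$ live candidates have $s_C\le s$.

*Proof:* For (a), let $Q$ contain $\mathrm{top}(P)$ and let $Q'$ contain $\mathrm{pick}(P)$. Then $S_C$ has the same top as $P$, so $\mathcal O(S_C)=\mathcal O(P)\cap S_C$, and it also has the same pick. Hence $C$ is live, and no member of $P$ vetoes it.

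For (b), let $C=(Q,Q')$ be live with $s_C\le s$. Order the blocks by the rank of their tops. Every block ahead of $Q$ vetoes $C$, so $Q$ is among the first $s+1$. Now fix $Q$, and call $j$ *eligible* if $e_j\ge e_{\mathrm{top}(Q)}-\tau$. Order the blocks that have eligible members by the highest priority of such a member. Since $\mathrm{pick}(S_C)$ is the highest-priority eligible member of $Q'$, every block ahead of $Q'$ vetoes $C$. So $Q'$ is among the first $s+1$ in this order. □

**Lemma 2 (Gate Polynomial).** For integers $g\ge1$ and $t\ge14$, there is a polynomial $q$ of degree at most $D=\lfloor6\sqrt{gt}+2t\rfloor$ such that $0\le q\le1$ on the real interval $[0,g]$, $q(0)=1$, and
$$\sum_{s=1}^g(s+1)^2q(s)\le2^{-t}.$$

*Proof:* Let $T_n$ be the Chebyshev polynomial of degree $n$. For $1\le i\le t$, put
$$n_i=\big\lceil\sqrt{g/i}\,\big\rceil,\qquad \beta_i=\frac{1-\cos(\pi/(2n_i))}{i},\qquad Z_i(s)=T_{n_i}(1-\beta_is).$$
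Then $Z_i(0)=1$ and $Z_i(i)=0$. Since $\beta_i\le\pi^2/(8n_i^2i)\le2/g$, we have $|Z_i|\le1$ on $[0,g]$.

Next put $n=\lceil2\sqrt{g/t}\,\rceil$ and
$$F(s)=\frac{1-T_n(1-2s/g)}{2n^2s/g},$$
a polynomial of degree $n-1$. At $s=g\sin^2\theta$ it equals $\sin^2(n\theta)/(n^2\sin^2\theta)$. Hence $F(0)=1$, and $0\le F(s)\le\min\{1,t/(4s)\}$ on $(0,g]$.

Take $q=F^t\prod_{i\le t}Z_i^2$. Its degree is at most $2\sqrt{gt}+2(2\sqrt{gt}+t)$, and it vanishes at $1,\dots,t$. The required sum is therefore at most
$$\sum_{s>t}4s^2\cdot4^{-t}(t/s)^4\;\le\;4t^3\,4^{-t}\;\le\;2^{-t}.\qquad\square$$

For a multilinear polynomial $h$, let $\|h\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative for functions on the cube. Put $W=3^{D+1}$. Let $\mathcal H$ be the set of polynomials $h$ on $\{\pm1\}^{\mathcal Q}$ such that

- $\|h\|\le W$, and
- on the cube, both $h$ and $1-h$ are sums of squares of polynomials of degree at most $D$.

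Every member of $\mathcal H$ is a gate of degree at most $2D$.

**Lemma 3 (Convex Family of Gates).**

(a) For any collection of at most $g$ blocks, let $s(y)=\sum_Q(1-y_Q)/2$, summed over the collection. Then $q(s(y))\in\mathcal H$.

(b) Given a linear objective whose coefficients are at most $B$ in absolute value, a member of $\mathcal H$ within $\eta B$ of the maximum can be found in time polynomial in $m^{bD}$ and $\log(1/\eta)$.

*Proof:* For (a), the polynomial $z=1-2s(y)/g$ has $\|z\|=1$. The recurrence $T_{n+1}=2zT_n-T_{n-1}$ gives $\|T_n(z)\|\le3^n$. Since $q$ is bounded by 1 on $[0,g]$, its Chebyshev expansion in $z$ has coefficients at most 2 in absolute value. Thus $\|q(s(y))\|\le2\sum_{n\le D}3^n\le W$.

By the Markov–Lukács theorem [17, Theorem 1.21.1], a polynomial of degree at most $D$ that is nonnegative on $[0,g]$ has the form $u^2+s(g-s)v^2$ or $su^2+(g-s)v^2$, with each summand of degree at most $D$. Apply this to $q$ and to $1-q$. On the cube, $(1\pm y_Q)/2$ equals its own square, so $s(y)$ and $g-s(y)$ are sums of squares of affine functions. Substituting gives sums of squares of polynomials of degree at most $D/2+1\le D$.

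For (b), let $\mathbf v$ list the $\nu=m^{O(bD)}$ monomials of degree at most $D$. Membership in $\mathcal H$ means that $\|h\|\le W$, $h=\mathbf v^{\mathsf T}X\mathbf v$, and $1-h=\mathbf v^{\mathsf T}X'\mathbf v$, for positive semidefinite $X$ and $X'$. This is a semidefinite program. Its feasible region is bounded, because comparing constant terms gives $\operatorname{tr}X+\operatorname{tr}X'=1$. Within the affine space $\mathbf v^{\mathsf T}(X+X')\mathbf v\equiv1$, the region contains the Frobenius ball of radius $1/(2\nu)$ about $X=X'=I/(2\nu)$. The ellipsoid method [18] therefore finds a feasible point of the required value in the stated time. □

We now give the algorithm. With $L=\log(1/\varepsilon)$, set
$$g=\lceil Lk^2/\ell^2\rceil,\qquad b=\lceil k/g\rceil,\qquad t=\max\{14,\lceil L\rceil+2\}.$$
These determine $D$, $W$, and $\mathcal H$. Also set
$$\gamma=\frac{\varepsilon}{4g^2},\qquad N=\lceil4/\gamma\rceil,\qquad \eta=\frac{\gamma}{18W},\qquad K=\lceil(80NW/\gamma)^2\rceil.$$

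A gate $h=\sum_\chi h_\chi\chi$ in $\mathcal H$ may depend on the whole universe, so we *sparsify* it. Draw $K$ independent terms, each equal to $\operatorname{sign}(h_\chi)\chi$ with probability $|h_\chi|/W$, and to zero with the remaining probability. Multiply their sum by $W/K$, and clip the result to $[0,1]$.

> **procedure** `GatedGreedy`$(k,\ell,\varepsilon)$ **begin**
> &emsp;Let $A_0$ be the plain advisor on any single choice.
> &emsp;**for** $i:=1,\dots,N$ **do begin**
> &emsp;&emsp;With $A=A_{i-1}$, estimate $\Gamma_C(\chi)$ by (2), for every candidate $C$ and every monomial $\chi$ of degree at most $2D$.
> &emsp;&emsp;Using Lemma 3(b) for each $C$, find $C$ and $h\in\mathcal H$ of nearly maximum estimated gain.
> &emsp;&emsp;Sparsify $h$ to $h'$, and set $A_i:=A_{i-1}[C,h']$.
> &emsp;**end**
> &emsp;Evaluate $A_0,\dots,A_N$, and **output** the one with the highest value.
> **end**

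**Theorem 1 (Approximation Scheme).** Let $\tau\ge0$, $0<\varepsilon\le1/2$, and $\sqrt{k\log(1/\varepsilon)}\le\ell\le k$. Procedure `GatedGreedy` runs in time $m^{O(\ell)}$, using evaluations of precision $\eta=\varepsilon^{O(k/\ell)}$. With probability at least $9/10$, its output has accuracy at least $(1-\varepsilon)\mathrm{OPT}_k$. The output makes at most $\ell\,(1/\varepsilon)^{O(k/\ell)}$ aligner runs. All implied constants are absolute.

*Proof:* The gates that approximate the optimal set have total weight close to 1. We show by averaging that one of them improves any advisor that is not yet near-optimal.

Write $\mathrm{OPT}$ for $\mathrm{OPT}_k$, and assume it is positive. Partition an optimal set $P^*$ into at most $g$ blocks, and let $h^*=q(s(y))$ be the corresponding member of $\mathcal H$. Sum over the at most $g^2$ candidates formed from these blocks. By Lemmas 1 and 2, on every benchmark and priority order,
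$$\sum_C\lambda_C\,q(s_C)\,a_C\ge a_{\mathrm{pick}(P^*)},\qquad \sum_C\lambda_C\,q(s_C)\le1+2^{-t}\le1+\frac\varepsilon4.$$

Consider a round that starts with $f(A)<(1-\varepsilon/2)\mathrm{OPT}$. Taking expectations and using (1),
$$\sum_C\Gamma_C(h^*)\ge\mathrm{OPT}-(1+\varepsilon/4)f(A)\ge\frac\varepsilon4\,\mathrm{OPT}.$$
So some candidate has $\Gamma_C(h^*)\ge\gamma\,\mathrm{OPT}$.

Each advisor evaluated in this round has accuracy at most $f(A)+f(S_C)\le2\,\mathrm{OPT}$. Each estimate of $\Gamma_C(\chi)$ therefore has error at most $4\eta\,\mathrm{OPT}$, and absolute value at most $3\,\mathrm{OPT}$. The estimated gain of any member of $\mathcal H$ has error at most $4W\eta\,\mathrm{OPT}$. Hence the selected pair satisfies
$$\Gamma_C(h)\ge(\gamma-8W\eta-3\eta)\,\mathrm{OPT}\ge\frac\gamma2\,\mathrm{OPT}.$$

At each point $y$, the sparsified gate before clipping has mean $h(y)$ and variance at most $W^2/K$. Clipping cannot increase its distance from $h(y)\in[0,1]$. By (1), the expected value of $|\Gamma_C(h')-\Gamma_C(h)|$ is thus at most $2W\,\mathrm{OPT}/\sqrt K$. By Markov's inequality, this difference exceeds $\gamma\,\mathrm{OPT}/4$ with probability at most $1/(10N)$.

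With probability at least $9/10$, then, every such round gains at least $\gamma\,\mathrm{OPT}/4$. Since $N\gamma/4\ge1$, some $A_i$ has accuracy at least $(1-\varepsilon/2)\mathrm{OPT}$. Its evaluation is at least $(1-\varepsilon/2-\eta)\mathrm{OPT}$. The output consequently has accuracy at least $(1-\varepsilon/2-2\eta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

It remains to bound the resources. The conditions on $\ell$ give $g\le k$, and so
$$b\le\frac{2k}g\le\frac{2\ell^2}{Lk}\le2\ell,\qquad D=O(Lk/\ell),\qquad bD=O(\ell).$$
Each of $N$, $K$, and $1/\eta$ is $2^{O(Lk/\ell)}=(1/\varepsilon)^{O(k/\ell)}$, which is also $2^{O(\ell)}$ because $Lk\le\ell^2$. There are $m^{O(bD)}$ candidates and monomials, so the time is $m^{O(\ell)}$. A sparsified gate depends on at most $2DK$ blocks, so the output makes at most $1+N(2+2DK)b$ runs. □

The evaluations can be supplied by a training sample.

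**Corollary 1 (Generalization).** Under the conditions of Theorem 1, a sample of $n=\ell\,(1/\varepsilon)^{O(k/\ell)}(\log m)/\mathrm{OPT}_1$ independent benchmarks suffices to achieve ratio $1-\varepsilon$ on the underlying distribution, in time $n\,m^{O(\ell)}$.

*Proof:* Every evaluated advisor consists of one initial choice, at most $N$ sparsified gates, and at most one gate $(1\pm\chi)/2$. These advisors form a fixed class $\mathcal A$ with $\log|\mathcal A|=O(NKDb\log m)$. Attach an independent priority order to each sampled benchmark, and answer evaluations by the sample average of $a_A$. By Bernstein's inequality, the answer for a given advisor is invalid with probability at most $2\exp(-n\eta^2\mathrm{OPT}_1/3)$. For the stated $n$, a union bound makes all answers valid with probability at least $9/10$. □

In Optimal Advisor [1], each alignment has a feature vector $F_j\in[0,1]^d$, and $e_j=c\cdot F_j$ for a coefficient vector $c$ in the simplex. Let $\mathrm{OPT}^*$ be the supremum of $\mathrm{OPT}_k$ over $c$.

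**Corollary 2 (Learning the Estimator as Well).** Under the conditions of Theorem 1, and with the same number of runs, an advisor of accuracy at least $(1-4\varepsilon)\mathrm{OPT}^*$ can be learned with probability at least $2/3$. Up to logarithmic factors, this takes $n=d\,\ell\,(1/\varepsilon)^{O(k/\ell)}/\mathrm{OPT}_1$ sampled benchmarks. The time is $(nm)^{O(d)}m^{O(\ell)}$.

*Proof:* Fix a pair $(c^*,P^*)$ of accuracy at least $(1-\varepsilon)\mathrm{OPT}^*$. On the first half of the sample, the hyperplanes $c\cdot(F_j-F_{j'})=\tau$ cut the simplex into $(nm)^{O(d)}$ faces. List one vector from each face. Some listed vector $c'$ gives the same set $\mathcal O(P^*)$ as $c^*$ on all these benchmarks.

Whether $c$ and $c^*$ disagree on $\mathcal O(P^*)$ is determined by the signs of at most $k^2$ affine functions of $c$. The disagreement events thus have VC dimension $O(d\log(2dk))$. By the $\epsilon$-net theorem [19], with probability at least $9/10$ the disagreement event of $c'$ has probability at most $\varepsilon\,\mathrm{OPT}_1$. In that case $(c',P^*)$ has accuracy at least $(1-2\varepsilon)\mathrm{OPT}^*$.

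On the second half of the sample, apply Corollary 1 to every listed vector, extending the union bound over the list. The run for $c'$ gives accuracy at least $(1-3\varepsilon)\mathrm{OPT}^*$. Returning the best-evaluated output loses at most a further $2\eta\,\mathrm{OPT}^*$. The total failure probability is at most $3/10$. □

When $\tau=0$, pick and top coincide. A random $k'$-subset of an optimal set contains its pick with probability at least $k'/k$, and then selects it. This is the averaging bound of [1]:
$$\mathrm{OPT}_{k'}\ge(k'/k)\,\mathrm{OPT}_k\qquad(1\le k'\le k,\ \tau=0).\tag{3}$$
Let $\kappa\ge1$ be a constant such that, for $\varepsilon=1/2$, Theorem 1 gives time at most $m^{\kappa\ell}$, needs precision $2^{-\kappa k/\ell}$, and makes at most $\ell\,2^{\kappa k/\ell}$ runs.

**Corollary 3 (No Additional Runs).** If $\tau=0$ and $k\ge\ell\,2^{\kappa\ell}$ for an integer $\ell\ge1$, then ratio $\ell^2/(2k)$ is achievable in time $m^{O(\ell)}$, by an advisor that makes at most $k$ runs.

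*Proof:* Apply Theorem 1 with $\varepsilon=1/2$ and cardinality $\ell^2$, and use (3). □

## 5 Complexity of Learning Advisors

We now show that no learner can make substantially better use of its evaluations.

**Theorem 2 (Lower Bound).** Let $k\ge2$, $m\ge k^9$, and $0\le\tau<1$. Let $\ell\ge1$ be an integer, and let $m^{-\ell}\le\eta\le1$. A learner that makes at most $m^\ell$ evaluations of precision $\eta$ achieves ratio at most
$$O\Big(\frac{\ell\,\min\{\ell,\ \log(2k/\eta)\}}{k}\Big).$$
This holds even with unlimited computation and aligner runs, and with binary accuracies and estimator values.

The hard instance hides one informative choice in each of $k$ groups. The next lemma supplies the estimator values of these hidden choices.

**Lemma 4 (Hidden Signal).** For every integer $r\ge1$, there are a nonnegative measure $\mu$ on $\{0,1\}^k$, of total mass $Z\in[r,8r^2]$, and signed measures $\sigma_1,\dots,\sigma_k$ of total mass zero, such that:

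(a) $\mu+\sigma_c$ is nonnegative, and gives mass at least 1 to the $c$th unit vector;

(b) if $\varphi:\{0,1\}^k\to[-1,1]$ depends on at most $w$ coordinates, then $|\int\varphi\,d\sigma_c|\le\Delta(w)$, where $\Delta(w)=0$ for $w\le r$, and $\Delta(w)=\min\{4r,\,16r\,e^{-r^2/w}\}$ otherwise.

*Proof:* Put $\theta(\zeta)=\frac12\sin^2(\zeta/2)$, and $\theta_i=\theta(\pi i/r)$ for $0\le i<2r$. Let $B_i$ be the distribution of $k$ independent bits of mean $\theta_i$. Let $B_i^{c,v}$ be the same distribution with bit $c$ set to $v$. Define
$$\mu=B_0+\sum_{i=1}^{2r-1}\frac{B_i}{\theta_i},\qquad \sigma_c=\sum_{i=0}^{2r-1}(-1)^i\big(B_i^{c,1}-B_i^{c,0}\big).$$
Since $\min\{i,2r-i\}^2/(2r^2)\le\theta_i\le1/2$, we have $r\le Z\le1+4r^2\pi^2/6\le8r^2$.

As $\theta_0=0$, the terms with $i=0$ in $\mu+\sigma_c$ add up to the point mass at the $c$th unit vector. For $i\ge1$,
$$\frac{B_i}{\theta_i}=B_i^{c,1}+\frac{1-\theta_i}{\theta_i}B_i^{c,0}\ \ge\ B_i^{c,1}+B_i^{c,0},$$
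so the terms with index $i$ have a nonnegative sum. This proves (a).

For (b), the bound $4r$ is immediate. The integral is zero unless $\varphi$ depends on bit $c$. In that case it equals $\sum_i(-1)^ip(\theta_i)$, where
$$p(\theta)=\sum_{x\in\{0,1\}^{w'}}\xi(x)\,\theta^{|x|}(1-\theta)^{w'-|x|},\qquad w'<w,\quad|\xi(x)|\le2.$$
The function $p(\theta(\zeta))$ is a trigonometric polynomial of degree less than $w$. Let $\hat p(n)$ be its complex Fourier coefficients. Summing over roots of unity gives
$$\sum_{i=0}^{2r-1}(-1)^ip(\theta_i)=2r\sum_{n\equiv r\ (\mathrm{mod}\ 2r)}\hat p(n),\tag{4}$$
which vanishes if $w\le r$.

On the lines $\operatorname{Im}\zeta=\pm\rho$,
$$|\theta|+|1-\theta|\le\frac{1+|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2}{2}=\frac{1+\cosh\rho}2\le e^{\rho^2/4}.$$
Hence $|p|\le2e^{w\rho^2/4}$ there. Shifting the Fourier integral to the appropriate line, with $\rho=2|n|/w$, gives $|\hat p(n)|\le2e^{w\rho^2/4-|n|\rho}=2e^{-n^2/w}$. If $w\le r^2$, the absolute value of (4) is therefore at most
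$$8r\sum_{j\ge1\text{ odd}}e^{-j^2r^2/w}\le16r\,e^{-r^2/w}.$$
If $w>r^2$, this last quantity exceeds $4r$, so the bound holds in that case too. □

*Proof of Theorem 2:* We construct a family of instances in which any fixed advisor almost always has accuracy close to $1/k$.

Let $M=\lfloor m/k\rfloor$, so that $M\ge k^8$ and $M\ge\sqrt m$. Put $u=32\ell$, and apply Lemma 4 with
$$r=\min\Big\{2u,\ \Big\lceil\sqrt{2u\ln(64k/\eta)}\,\Big\rceil\Big\}.$$
Split $kM$ of the choices into $k$ groups of size $M$. For a hidden set $P=(P_1,\dots,P_k)$ with one member in each group, generate a benchmark as follows.

- Draw a group $c$ uniformly. Its choices have accuracy 1, and all others have accuracy 0.
- Draw the estimator values $e_P$ of the hidden set from $(\mu+\sigma_c)/Z$.
- Give the other grouped choices independent uniform bits as estimator values.

Any leftover choices have estimator value 0 and share the accuracy of group 1.

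Every single choice has expected accuracy $1/k$, so $\mathrm{OPT}_1=1/k$. When $e_P$ is the $c$th unit vector, the plain advisor on $P$ outputs $P_c$. By Lemma 4(a),
$$\mathrm{OPT}_k\ge1/Z\ge1/(8r^2).\tag{5}$$

Fix any advisor $A$. Let $\pi_c(e)$ be the probability that it outputs a choice in group $c$ on estimator values $e\in\{0,1\}^{kM}$, counting leftovers in group 1. Put $\psi_c(x)=2^k\sigma_c(x)$. Since $\sum_c\pi_c=1$, the common part $\mu$ contributes exactly $1/k$ to the accuracy. Thus
$$f(A)=\frac1k+\frac{X(P)}{kZ},\qquad X(P)=\sum_c\mathbb E_e\big[\pi_c(e)\,\psi_c(e_P)\big],\tag{6}$$
where $e$ is uniform. We claim that, for uniformly random $P$,
$$\Pr\big[\,|X(P)|>\eta Z\,\big]\le2M^{-u/2}.\tag{7}$$

Suppose not. Then there is a family of hidden sets, of density greater than $M^{-u/2}$, on which $X$ has constant sign and $|X|>\eta Z$. Draw $P$ uniformly from this family. Choose a largest set of groups $I$, possibly empty, for which some value $p_I$ has $\Pr[P_I=p_I]\ge M^{-|I|/2}$. This probability is at most $M^{u/2-|I|}$, so $|I|\le u$. Now condition on $P_I=p_I$. By the choice of $I$, for every $J$ disjoint from $I$, each value of $P_J$ has conditional probability at most $M^{-|J|/2}$.

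Expand $\psi_c$ in the parities $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$ of the coordinates outside $I$:
$$\psi_c(x)=\sum_{J\cap I=\emptyset}\psi_{c,J}(x_I)\,\chi_J(x).$$
Lemma 4(b), applied to $\varphi=\chi_J\cdot\operatorname{sign}\psi_{c,J}$, gives $\mathbb E|\psi_{c,J}|\le\Delta(u+|J|)$ under the uniform distribution.

Let $Y_J(e)=\mathbb E_P[\chi_J(e_P)]$. Distinct values of $P_J$ give orthonormal parities of $e$, so
$$\mathbb E_e[Y_J^2]=\sum_{p_J}\Pr[P_J=p_J]^2\le M^{-|J|/2}.$$
Moreover, $Y_J$ depends only on the groups in $J$, so it is independent of $e_{p_I}$. Using $0\le\pi_c\le1$ and $kM^{-1/4}\le M^{-1/8}\le1/2$, we obtain
$$
\begin{aligned}
|\mathbb E_PX(P)|&\le\sum_c\sum_J\mathbb E|\psi_{c,J}|\cdot\mathbb E|Y_J|\\
&\le k\sum_{j\ge0}(kM^{-1/4})^j\,\Delta(u+j)\\
&\le2k\,\Delta(2u)+4kr\,M^{-u/8}.
\end{aligned}
$$
The first term is zero if $r=2u$, and is at most $\eta r/2$ otherwise. The second is at most $4kr\,m^{-2\ell}\le\eta r/2$. So $|\mathbb E_PX|\le\eta r\le\eta Z$, which contradicts the choice of the family. This proves (7).

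Finally, answer each evaluation with $1/k$ whenever that is valid, and with the exact value otherwise. Fix the learner's random bits, and consider the run in which every answer is $1/k$. This run involves at most $m^\ell+1$ advisors, including the output, and they do not depend on $P$. By (6) and (7), all of them have accuracy within $\eta/k$ of $1/k$, except for a fraction at most $(m^\ell+1)\cdot2m^{-8\ell}\le4m^{-7\ell}$ of the hidden sets. For every other hidden set, this is the actual run.

Averaging over the random bits gives a fixed $P$ on which the output has accuracy at most $2/k$ with probability at least $1-4m^{-7\ell}$. By (5), the ratio is at most $16r^2/k$, which is the stated bound. □

**Theorem 3 (Tightness of the Tradeoff).** Let $\tau=0$, $k\ge2$, and $m\ge k^9$. Let $\ell\ge1$ be an integer, and let $m^{-\ell}\le\eta\le1/(4k)$. The best ratio achievable with $m^\ell$ evaluations of precision $\eta$ is
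$$\Theta\big(\min\{1,\ \ell^2/k,\ \ell\log(1/\eta)/k\}\big),$$
and a ratio of this order is achievable in time $m^{O(\ell)}$.

*Proof:* Here $\log(2k/\eta)=O(\log(1/\eta))$, so Theorem 2 bounds the ratio from above. No ratio exceeds 1, since all accuracies may be equal.

To achieve the bound, put
$$\ell'=\min\{k,\lfloor\ell/\kappa\rfloor\},\qquad w=\min\{\ell',\lfloor\log(1/\eta)/\kappa\rfloor\},\qquad k'=\min\{k,\ell'w\}.$$
If $w\ge1$, then $\sqrt{k'}\le\ell'\le k'$. So `GatedGreedy`$(k',\ell',1/2)$ stays within the allowed evaluations and precision. By (3) it achieves ratio $k'/(2k)$, which has the stated order.

If $w=0$, then either $\ell=O(1)$ or $k\le1/\eta=O(1)$, and the stated ratio is $O(1/k)$. Evaluating the $m$ single choices and keeping the best gives accuracy at least $(1-2\eta)\mathrm{OPT}_1\ge3\,\mathrm{OPT}_k/(4k)$. □

In this range, a constant ratio therefore requires exponent $\ell=\Omega(\sqrt k)$. If the precision is only inverse-polynomial in $k$, it requires $\ell=\Omega(k/\log k)$. Both exponents are attained.

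A standard reduction from Independent Set, of the kind used in [4], gives evidence that the running time of Theorem 1 depends on changing the selection rule.

**Proposition 1 (Plain Advisors).** Fix $0<\delta<1$. Suppose that, on explicit instances with $\tau=0$, a set $S$ with $f(S)\ge\frac23\mathrm{OPT}_k$ can be found in time $m^{O(k^{1-\delta})}$ times a polynomial in the input size. Then 3SAT with $n$ clauses can be decided in time $2^{n^{1-\delta}\operatorname{polylog}n}$, contrary to the Satisfiability Hypothesis of Stearns and Hunt [20].

*Proof:* Dinur's short PCP [21] and the reduction of Feige et al. [22] produce, in polynomial time, a graph $G$ on $m=n\operatorname{polylog}n$ vertices and a number $\alpha$. The independence number of $G$ is $\alpha$ if the formula is satisfiable, and at most $\alpha/2$ otherwise.

Let $U$ be the vertex set, and let $k=m$. Create one equally weighted benchmark for each vertex $v$. On it, only $v$ has accuracy 1, and all other choices have accuracy 0. The estimator is 1 on the neighbors of $v$, is $1/2$ on $v$, and is 0 elsewhere. Then $m\,f(S)$ counts the members of $S$ with no neighbor in $S$. So $m\,\mathrm{OPT}_k$ is the independence number of $G$, and ratio $2/3$ distinguishes the two cases. □

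## 6 Conclusion

Learning the selection rule together with the parameter set reduces the exponent needed for near-optimal advising from $k$ to $O(\sqrt k)$, at the price of additional aligner runs. For learners that work by evaluating advisors, at tolerance zero and on large universes, Theorem 3 determines up to constant factors how accuracy depends on the number and precision of the evaluations. These results are asymptotic. The constants are large, and we make no claim that the procedure is competitive at the cardinalities tested in [1].

### 6.1 Further research

The main open question is whether a learner that inspects individual benchmarks can achieve a constant ratio in polynomial time. Theorem 2 does not exclude this, and such access is known to help for disjunctions [7]. It is also open whether time $m^{O(\sqrt k)}$ is possible with only polynomially many aligner runs in $k$. Finally, it would be useful to test whether gates of very low degree already improve advising on protein benchmarks.
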